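# DYNAMIC PROGRAMMING IN PARTIALLY ORDERED SETS WITHOUT JOINT CONTINUITY

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper concerns the foundations of dynamic programming when returns need not be comparable. It strengthens the existence theorem and the principle of optimality of Brown and Strauch, and supplies a converse.

## SUMMARY

We consider decision processes with a compact set of policies and with returns in arbitrary partially ordered sets. Each stage is assumed to be upper semicontinuous in the decision and, separately, isotone and continuous from above in the return of the later stages. We show that the principle of optimality holds, and that every policy is equalled or surpassed by one which is nondominated at every stage. The same is true over an infinite horizon when the truncated returns, started from upper bounds, decrease to a greatest lower bound. For a stage with a compact Hausdorff decision space the conditions are also necessary, if the principle is to hold in every finite process whose other stages satisfy them.

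## CONTENTS

1. Introduction
2. Definitions
3. A Compactness Theorem
4. The Problem
5. The Infinite Case
6. The Converse

References

## 1. INTRODUCTION

When a sequence of decisions is judged by several criteria, there is usually no best policy, and Bellman's principle of optimality [1] must be read as a statement about nondominated returns. Brown and Strauch [3] gave such a statement for finite processes with a compact set of policies. Their stage returns are continuous functions into a conditionally complete lattice. These returns are combined by an associative operation which distributes over both least upper bounds and greatest lower bounds.

Much of this algebraic structure is known to be inessential. Monotone stage maps replace it in the work of Denardo [4] and Bertsekas [2], and the role of monotonicity was studied by Mitten [13], Sobel [17] and Morin [14]. The closest later work is that of Henig [10], who established the principle for maximal returns in a general sequential model with partially ordered returns and derived an approximation algorithm. Feinstein, Kováčová, Neufeld and Rudloff [6] obtain a set-valued functional equation for finite discounted Markov decision processes with vector costs. Sargent and Stachurski [16] and Peng, Stachurski and Yang [15] also work in partially ordered sets, but seek a best return, assuming that a best decision exists against each continuation value.

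Our concern is with the analytic hypotheses. The argument of [3] shows that the total return is a continuous function of the policy, and for this the operation must be jointly continuous. Joint continuity is not a consequence of continuity with respect to the order. Indeed, Floyd [7] constructed a conditionally complete vector lattice in which addition is not jointly continuous in the order topology. This lattice satisfies all the axioms of [3], so the proof given there does not cover the whole class for which it is stated.

The purpose of this paper is to dispense with joint continuity. We obtain existence and the principle of optimality, for a compact set of policies, from two one-sided conditions on each stage, each involving one variable at a time (Theorems 2 and 3). The return spaces need not be lattices or be complete, and the decision spaces need satisfy no separation axiom. In particular, Theorems 2 and 3 of [3] are true as stated. We then treat infinite processes whose truncated returns decrease to a limit (Theorem 4). Finally we show that no further stage with a compact Hausdorff decision space can be added to our class without losing the conclusions (Theorem 5).

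Under our conditions the total return may fail even to be semicontinuous. The main step (Theorem 1) is to refine the topology on the policies until it is, without losing compactness.

## 2. DEFINITIONS

Compact spaces are not assumed to be Hausdorff, and the axiom of choice is used freely. Let \(S\) be a partially ordered set. We write \({\uparrow}p=\{s\mid s\ge p\}\). For \(T\subseteq S\), we write \({\downarrow}T\) for the set of elements less than or equal to some element of \(T\), and \(\max T\) for the set of maximal elements of \(T\).

**Definition.** A "descent" in \(S\) is a family \((u_\alpha)_{\alpha\le\kappa}\), where \(\kappa\) is a limit ordinal, such that \(u_\alpha\ge u_\beta\) for \(\alpha\le\beta\), and \(u_\lambda=\bigwedge_{\alpha<\lambda}u_\alpha\) for every limit ordinal \(\lambda\le\kappa\). A set \(C\subseteq S\) is "upper-closed" if it is increasing (that is, \(p\in C\) implies \({\uparrow}p\subseteq C\)) and contains the last term of every descent whose earlier terms it contains. A map \(f\) from a topological space into \(S\) is "upper semicontinuous" (u.s.c.) if \(f^{-1}(C)\) is closed for every upper-closed \(C\).

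The simplest descent is a decreasing sequence followed by its greatest lower bound. Each \({\uparrow}p\) is upper-closed, and so is any intersection of upper-closed sets. The union of two upper-closed sets is upper-closed too: if \(u_\alpha\) lies outside one and \(u_\beta\) outside the other, then the later of these terms lies outside both.

**Definition.** A "stage" is a map \(H:X\times S'\to S\), where \(X\) is a topological space and \(S',S\) are partially ordered sets. It is "admissible" if it satisfies the following conditions:

(1) For each \(x\), the map \(H(x,\cdot)\) is isotone, and \(H(x,u_\kappa)=\bigwedge_{\alpha<\kappa}H(x,u_\alpha)\) for every descent in \(S'\).

(2) For each \(s\), the map \(H(\cdot,s)\) is u.s.c.

Here \(H(x,s)\) is the return from making decision \(x\) when the remaining stages yield \(s\). A map with the property in (1) carries descents to descents. Inverse images of upper-closed sets under such a map are therefore upper-closed.

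The next two lemmas are standard; compare [12] and [19].

**Lemma 1.** In a conditionally complete lattice, an upper-closed set \(C\) contains the greatest lower bound of each of its downward directed subsets which is bounded below. Hence \(C\) is closed in the order topology, and every map continuous for that topology is u.s.c.

**Proof.** Let \(D\) be nonempty and bounded below, with the meets of its nonempty finite subsets in \(C\). We show \(\bigwedge D\in C\) by induction on the cardinal \(\kappa\) of \(D\). The finite case is given. Otherwise write \(D=\{d_\beta\mid\beta<\kappa\}\), and put \(u_0=d_0\) and \(u_\alpha=\bigwedge_{\beta<\alpha}d_\beta\) for \(0<\alpha\le\kappa\). This is a descent whose earlier terms lie in \(C\) by induction, so \(\bigwedge D\in C\). This proves the first assertion. If a net in \(C\) order-converges to \(a\), the least upper bounds of its bounded tails form a downward directed subset of \(C\) with greatest lower bound \(a\). Thus \(a\in C\). ∎

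**Lemma 2.** If \(Y\) is compact and nonempty and \(f:Y\to S\) is u.s.c., then \(\max f(Y)\) is nonempty.

**Proof.** As \(q\) runs over a chain in \(f(Y)\), the sets \(f^{-1}({\uparrow}q)\) are closed, nonempty and nested. A common point gives an upper bound for the chain in \(f(Y)\), and Zorn's lemma applies. ∎

Here are some admissible stages.

**Example A.** Let \(H(x,s)=g(x)\circ s\), where \(g\) is u.s.c. and the left and right translations of the operation \(\circ\) have the property in (1). By Lemma 1 this includes all the stages of [3]. Neither associativity nor distributivity over least upper bounds is needed.

**Example B.** In any lattice we may take \(\circ=\wedge\) in Example A. The axioms of [3] allow this bottleneck return only under an infinite distributive law.

**Example C.** Order a finite-dimensional vector space by a closed pointed convex cone with an interior point \(e\). Order intervals are compact, so descents converge to their last terms. If \(s\) is a limit of points of an upper-closed set, that set contains every \(s+e/k\), and hence \(s\). The upper-closed sets are thus the closed increasing sets, and every separately continuous \(H\) which is isotone in \(s\) is admissible. This applies to symmetric matrices in the semidefinite order. In \(\mathbb R^d\) with the usual order, a map is u.s.c. exactly when its components are.

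**Example D.** Let \(\Omega\) be a countable set of states and \(J\) any set of criteria, and put \(S=S'=[-\infty,0]^{\Omega\times J}\). Let a decision \(x\) assign an action \(x(z)\) to each state \(z\), and put

\[
H(x,s)(z,j)=r_j(z,x(z))+\sum_{z'}P(z'\mid z,x(z))\,s(z',j),
\]

with \(0\cdot(-\infty)=0\). Assume that the rewards \(r_j\le0\) are u.s.c. in the action and that the transition probabilities are continuous in the action. Each coordinate of \(H\) is the infimum of finite partial sums, which are u.s.c. in \(x\) and commute with decreasing limits in \(s\). Order convergence in \(S\) is pointwise convergence, so by Lemma 1 a map with u.s.c. coordinates is u.s.c. Thus \(H\) is admissible.

## 3. A COMPACTNESS THEOREM

Let \(Y\) be a topological space. Call \(E\subseteq Y\times S\) "separately closed" if each section \(\{y\mid(y,s)\in E\}\) is closed and each section \(\{s\mid(y,s)\in E\}\) is upper-closed. For \(f:Y\to S\), put

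\[
E[f]=\{y\mid (y,f(y))\in E\}.
\]

This set need not be closed, even when \(f\) is u.s.c. The following lemma supplies closed substitutes for it.

**Lemma 3.** Let \(f:Y\to S\) be u.s.c. Let \(i\) range over a directed set, let \(K_i\subseteq Y\) be compact, and let \(E_i\subseteq Y\times S\) be separately closed. Suppose that both families decrease with \(i\), and that \(K_i\cap E_i[f]\ne\emptyset\) for every \(i\). Then there is a decreasing family of closed sets \(Y_i\) such that

\[
K_i\cap Y_i\neq\emptyset\ \text{ for every } i,\qquad \bigcap_iY_i\subseteq\bigcap_iE_i[f].
\]

**Proof.** Let \(L\) be the complete lattice of upper-closed subsets of \(S\), ordered by inclusion. The join of a subfamily is the least upper-closed set containing its union. Call \(\mathcal A\subseteq L\) "inductive" if it contains every element of \(L\) included in one of its members, and also the join of every nonempty chain of its members. Intersections of inductive families are inductive.

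If \(\mathcal A\) is inductive and \(A\in L\), then \(\{s\mid A\cup{\uparrow}s\in\mathcal A\}\) is upper-closed. Indeed it is increasing, and for any descent the sets \(A\cup{\uparrow}u_\alpha\), \(\alpha<\kappa\), form a chain with join \(A\cup{\uparrow}u_\kappa\).

Let \(\mathcal A_i\) be the least inductive family containing \({\uparrow}f(z)\) for all \(z\in K_i\cap E_i[f]\). These families decrease with \(i\). For \(A\in L\), define

\[
Y_i(A)=\{y\mid A\cup{\uparrow}f(y)\in\mathcal A_i\ \text{ and }\ \{y\}\times A\subseteq E_i\}.
\]

The first condition defines a closed set, by the preceding paragraph and the semicontinuity of \(f\). The second defines an intersection of closed sections of \(E_i\). So \(Y_i(A)\) is closed. It decreases when \(i\) or \(A\) increases.

Suppose that \(A\) is the join of a nonempty chain \(\mathcal C\), and that \(y\in Y_i(B)\) for all \(B\in\mathcal C\). The sets \(B\cup{\uparrow}f(y)\) form a chain in \(\mathcal A_i\) with join \(A\cup{\uparrow}f(y)\). The section of \(E_i\) at \(y\) is upper-closed and includes every \(B\), so it includes \(A\). Therefore

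\[
Y_i(A)=\bigcap_{B\in\mathcal C}Y_i(B).
\]

Since \(K_i\) is compact, it follows that the family \(\{A\mid K_i\cap Y_i(A)\ne\emptyset\}\) is inductive. It contains \({\uparrow}f(z)\) for each \(z\in K_i\cap E_i[f]\), because \(z\in Y_i({\uparrow}f(z))\). Hence \(K_i\cap Y_i(A)\ne\emptyset\) for every \(A\in\mathcal A_i\).

The family \(\bigcap_i\mathcal A_i\) is inductive and contains the empty set, so it has a maximal member \(A^*\). Put \(Y_i=Y_i(A^*)\). These closed sets decrease, and \(Y_i\) meets \(K_i\). If \(y\) lies in all of them, then \(A^*\cup{\uparrow}f(y)\in\bigcap_i\mathcal A_i\), and maximality gives \(f(y)\in A^*\). As \(\{y\}\times A^*\subseteq E_i\), we have \(y\in E_i[f]\) for every \(i\). ∎

The use of joins in this proof was suggested by the argument of Xi and Lawson [20] that complete lattices are well-filtered. The projection of a closed relation along a compact set is a familiar device; see, for example, Lemma 4.1 of [9].

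**Theorem 1.** Every compact topology on a set \(Y\) is contained in a compact topology \(\tau^*\) with the following property. For every partially ordered set \(S\), if \(f:Y\to S\) is u.s.c. and \(E\subseteq Y\times S\) is separately closed, both with respect to \(\tau^*\), then \(E[f]\) is \(\tau^*\)-closed.

**Proof.** Let \(f\) be u.s.c. for a topology \(\tau\). The separately closed sets are stable under finite unions and arbitrary intersections, and \(E\mapsto E[f]\) preserves these operations. So the sets \(E[f]\) are the closed sets of a topology \(\tau[f]\). It contains \(\tau\), since \((Z\times S)[f]=Z\).

Let \(\tau_0\) be the given topology. If \(\tau_\xi\) lacks the required property, choose a strictly finer topology \(\tau_{\xi+1}\) of the form \(\tau_\xi[f]\). At a limit ordinal take the topology generated by the earlier ones. There is only a set of topologies on \(Y\), so the construction stops at a topology with the required property. We prove by induction that every \(\tau_\xi\) is compact.

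*Successor step.* Suppose that \(\tau_\xi\) is compact, and take a family of \(\tau_{\xi+1}\)-closed sets \(E[f]\) with the finite intersection property. Apply Lemma 3 in \(\tau_\xi\), with \(K_i=Y\) and with the \(E_i\) running over the finite intersections of the sets \(E\). The resulting sets \(Y_i\) have a common point, and it belongs to every \(E[f]\) of the family.

*Limit step.* Suppose that \(\tau_\xi\) is compact for all \(\xi<\lambda\). Let \(\mathcal L\) consist of the sets closed in at least one of these topologies. It is stable under finite unions and intersections, and each \(\tau_\lambda\)-closed set is an intersection of members of \(\mathcal L\). So it suffices to find a common point for a subfamily \(\mathcal M\subseteq\mathcal L\) which is maximal with respect to the finite intersection property. Such a family is stable under finite intersections, and contains each set in \(\mathcal L\) which meets all its members.

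Choose \(y_0\) in all the \(\tau_0\)-closed members of \(\mathcal M\). We show, by a second induction on \(\xi<\lambda\), that \(y_0\) lies in all the \(\tau_\xi\)-closed members. If \(\xi\) is a limit ordinal, such a member is an intersection of sets closed in earlier topologies. These sets belong to \(\mathcal M\), and so contain \(y_0\).

To pass from \(\xi\) to \(\xi+1\), let \(E[f]\in\mathcal M\) be \(\tau_{\xi+1}\)-closed. Direct the members \(M\subseteq E[f]\) of \(\mathcal M\) by reverse inclusion. Each is closed in a compact topology finer than \(\tau_\xi\), and so is \(\tau_\xi\)-compact. Apply Lemma 3 in \(\tau_\xi\), with \(K_M=M\) and \(E_M=E\). The \(\tau_\xi\)-closed set \(Y_M\) meets every \(M'\in\mathcal M\), since it includes \(Y_{M\cap M'}\), which meets \(M\cap M'\). Thus \(Y_M\in\mathcal M\), and

\[
y_0\in\bigcap_M Y_M\subseteq E[f].
\]

This completes both inductions. ∎

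If \(Y\) is compact Hausdorff, it has no strictly finer compact topology, so \(\tau^*=\tau_0\). This case is close to the theorem of Escardó, Lawson and Simpson [5] that the Scott topology of a product of two directed-complete partially ordered sets is their compactly generated product.

In general the refinement is needed. Hertling [11] constructed a complete lattice whose binary join is discontinuous for the product of the Scott topologies. Reversing the order gives a two-stage problem of the type of Example B, on a compact space, whose total return is not u.s.c.

Theorem 1 has a consequence for Scott topologies which we shall not need later. The case of a product of two compact sets is Proposition 4.4 of He [9].

**Corollary.** Let \(P\) and \(Q\) be directed-complete partially ordered sets. If \(K\subseteq P\times Q\) is compact in the product of the Scott topologies, it is compact in the Scott topology of \(P\times Q\).

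**Proof.** The Scott-closed sets are the decreasing sets closed under directed suprema. By Iwamura's lemma (see [12]), an infinite directed set is the union of a well-ordered increasing family of directed subsets of smaller cardinality, with unions taken at limit ordinals. The induction of Lemma 1 therefore identifies the Scott-closed subsets of \(Q\) with the upper-closed subsets of its dual \(S\).

Apply Theorem 1 to \(Y=K\), and let \(f:K\to S\) be the second projection. If \(W\) is Scott-closed in \(P\times Q\), then \(E=\{((a,b),s)\mid(a,s)\in W\}\) is separately closed and \(E[f]=K\cap W\). So the Scott topology induces on \(K\) a topology contained in \(\tau^*\). ∎

## 4. THE PROBLEM

A "finite process" consists of stages \(H_n:X_n\times S_{n+1}\to S_n\) for \(1\le n\le N\), a terminal return \(b\in S_{N+1}\), and a nonempty compact set \(Y\subseteq X_1\times\cdots\times X_N\) of policies. We number the decisions in the order in which they are made, which reverses the numbering of [3]. The returns of \(y=(x_1,\dots,x_N)\) are defined by \(R_{N+1}(y)=b\) and

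\[
R_n(y)=H_n(x_n,R_{n+1}(y)).\tag{3}
\]

A "history" is an initial segment \(h=(x_1,\dots,x_{n-1})\) of a policy. Let \((Y|h)\) be the set of policies beginning with \(h\), and define

\[
F(h)=\{R_n(y)\mid y\in(Y|h)\}.
\]

When a decision remains to be made, define also

\[
G(h)=\{H_n(x,q)\mid hx\text{ is a history},\ q\in\max F(hx)\}.
\]

For the empty history we write \(F\) and \(G\).

**Theorem 2.** Suppose that all the stages of a finite process are admissible. Then for each \(y\in Y\) there is a \(y^*\in Y\) such that \(R_1(y^*)\ge R_1(y)\) and

\[
R_n(y^*)\in\max F(x_1^*,\dots,x_{n-1}^*)\quad\text{for every } n.
\]

**Proof.** Give \(Y\) the topology \(\tau^*\) of Theorem 1. The coordinate maps remain continuous. If \(C\subseteq S_n\) is upper-closed, then \(E=\{(y,s)\mid H_n(x_n,s)\in C\}\) is separately closed by (1) and (2), and \(R_n^{-1}(C)=E[R_{n+1}]\). By backward induction, every \(R_n\) is u.s.c. for \(\tau^*\).

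Put \(Z_0=\{z\in Y\mid R_1(z)\ge R_1(y)\}\). Given the nonempty closed set \(Z_{n-1}\), use Lemma 2 to choose \(p_n\in\max R_n(Z_{n-1})\), and put

\[
Z_n=\{z\in Z_{n-1}\mid R_n(z)\ge p_n\}.
\]

These sets are nonempty, closed and nested, so they have a common point \(y^*\). We have \(R_1(y^*)\ge R_1(y)\), and \(R_n(y^*)=p_n\) by the maximality of \(p_n\).

Suppose that a policy \(z\) has the same first \(n-1\) decisions as \(y^*\), and that \(R_n(z)\ge p_n\). By (3) and isotonicity, \(R_k(z)\ge p_k\) for all \(k\le n\). Hence \(z\in Z_{n-1}\), and so \(R_n(z)=p_n\). This proves the required maximality. ∎

The principle of optimality follows.

**Theorem 3.** If all the stages of a finite process are admissible, then \(\max F=\max G\), and this set is nonempty. Likewise \(\max F(h)=\max G(h)\) for each incomplete history with \((Y|h)\) compact. This includes every incomplete history when the points of the spaces \(X_n\) are closed.

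**Proof.** By (3), \(G\subseteq F\). By Theorem 2, used with \(n=1\) and \(n=2\), each \(p\in F\) satisfies \(p\le p'\) for some \(p'\in G\cap\max F\). If \(p\) is maximal in either \(F\) or \(G\), then \(p=p'\), and so \(p\) is maximal in both. For a history \(h\), apply this to the process formed by the remaining stages and the tails of the policies in \((Y|h)\). ∎

To recover Theorems 2 and 3 of [3], use Example A for \(n<N\), and take \(S_{N+1}=\{b\}\) and \(H_N(x,b)=g_N(x)\). Floyd's lattice is included.

## 5. THE INFINITE CASE

Now let there be a stage \(H_n\) for every \(n\ge1\), and let \(Y\) be a nonempty compact subset of \(\prod X_n\). We use the monotonicity assumption of negative dynamic programming ([18], [2]):

(4) There are elements \(b_n\in S_n\) such that \(H_n(x,b_{n+1})\le b_n\) for all \(n\) and all \(x\in X_n\).

Let \(R_n^N(y)\) be the returns of the process cut off after \(N\) stages, with terminal return \(b_{N+1}\). For isotone stages they decrease with \(N\). We define the returns of the infinite process by assuming the following:

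(5) The greatest lower bound \(R_n(y)=\bigwedge_{N\ge n}R_n^N(y)\) exists for all \(n\) and all \(y\in Y\).

Both conditions hold in Example D, with \(b_n=0\) and no discounting. They also hold in a conditionally complete vector lattice for \(H_n(x,s)=g_n(x)+\beta s\), where \(0<\beta<1\) and \(a\le g_n\le c\); here \(b_n=c/(1-\beta)\).

Define \(F(h)\) and \(G(h)\) as before, and put \(F^N=R_1^N(Y)\).

**Theorem 4.** Suppose that all the stages are admissible and that (4) and (5) hold. Then the conclusions of Theorems 2 and 3 hold for the infinite process. Moreover:

(a) \({\downarrow}\max F=\bigcap_N{\downarrow}\max F^N\).

(b) For each \(p\in\max F\) there are \(p_N\in\max F^N\) with \(p_N\ge p\). Every such sequence converges to \(p\), in the sense that an upper-closed set containing \(p_N\) for infinitely many \(N\) contains \(p\).

(c) Let a set \(V(h)\subseteq{\downarrow}\{b_n\}\) be given for each \(n\) and each history \(h\) of length \(n-1\). If always

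\[
V(h)\subseteq{\downarrow}\{H_n(x,q)\mid hx\text{ is a history},\ q\in V(hx)\},
\]

then \(V(h)\subseteq{\downarrow}\max F(h)\) whenever \((Y|h)\) is compact.

**Proof.** The terms \(R_n^N(y)\), followed by \(R_n(y)\), form a descent. Hence (1) shows that the recursion (3) still holds. Also, for upper-closed \(C\),

\[
R_n^{-1}(C)=\bigcap_{N\ge n}(R_n^N)^{-1}(C).\tag{6}
\]

As in the proof of Theorem 2, all the maps \(R_n^N\) are u.s.c. for the single compact topology \(\tau^*\). By (6), so are the \(R_n\). The remaining parts of the proofs of Theorems 2 and 3 apply without change.

The sets on the right of (6) are \(\tau^*\)-closed and decrease with \(N\). Thus an upper-closed set which meets infinitely many \(F^N\) meets \(F\). Applied to the sets \({\uparrow}p\), this gives \(\bigcap_N{\downarrow}F^N\subseteq{\downarrow}F\). The reverse inclusion follows from \(R_1\le R_1^N\). By Theorem 2 we may replace each of \(F\) and \(F^N\) by its set of maximal elements, which proves (a).

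The existence of the \(p_N\) in (b) follows from (a). If \(C\) contains \(p_N\) for infinitely many \(N\), then \(C\cap{\uparrow}p\) meets \(F\). Since \(p\) is maximal in \(F\), we get \(p\in C\).

For (c) it is enough to treat the empty history. Let \(p\in V(\emptyset)\). Using the hypothesis \(N\) times, we find a history \((x_1,\dots,x_N)\) and a \(q\le b_{N+1}\) with

\[
p\le H_1(x_1,H_2(x_2,\dots H_N(x_N,q)\dots)).
\]

So \(p\in{\downarrow}F^N\) for every \(N\), and (a) applies. ∎

In \(\mathbb R^d\) and in \(L^1\) the convergence in (b) is convergence in norm, since the sets \(\{s\mid\|(s-p)^+\|_1\ge\varepsilon\}\) are upper-closed.

When the points of the \(X_n\) are closed, the sets \(\max F(h)\) solve the functional equation, and by (c) they dominate every other solution bounded by the \(b_n\). Part (c) is an analogue of the greatest-fixed-point theorem of [6]. Parts (a) and (b) are in the spirit of Henig's approximation of maximal returns [10], although we do not claim that they contain his results.

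## 6. THE CONVERSE

A particular process may obey the principle of optimality although its stages are not admissible. We show that admissibility is necessary for a stage which is to be combined freely with other admissible stages.

**Theorem 5.** Let \(X\) be compact Hausdorff, let \(S'\) and \(S\) be partially ordered sets, and let \(H:X\times S'\to S\) be any map. Consider all finite processes in which one stage is \(H\) and the others are admissible. The following are equivalent:

(a) \(H\) is admissible.

(b) \(\max F\ne\emptyset\) for all these processes.

(c) \(\max F=\max G\) for all these processes.

The equivalence remains true if we consider only processes with at most four stages and compact Hausdorff decision spaces.

**Proof.** Theorem 3 shows that (a) implies (b) and (c). Suppose that (a) fails. We first find a compact Hausdorff space \(W\), a continuous map \(\pi:W\to X\), a u.s.c. map \(f:W\to S'\) and an upper-closed set \(C\subseteq S\) such that

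\[
Z=\{w\mid H(\pi(w),f(w))\in C\}
\]

is not closed. Intervals of ordinals carry their order topology. There are three cases.

*Condition (2) fails at some \(s\).* Take \(W=X\), let \(\pi\) be the identity, and let \(f\) be constantly \(s\). Choose \(C\) witnessing the failure.

*Some \(H(x,\cdot)\) is not isotone.* Choose \(a\ge a'\) with \(H(x,a)\not\ge H(x,a')\). Take \(W=[0,\omega]\), \(\pi\equiv x\) and \(C={\uparrow}H(x,a')\). Put \(f(k)=a'\) for finite \(k\), and \(f(\omega)=a\). The inverse image under \(f\) of an increasing set is \(\emptyset\), \(\{\omega\}\) or \(W\), so \(f\) is u.s.c. Here \(Z=[0,\omega)\).

*Some \(H(x,\cdot)\) is isotone but violates (1) on a descent \((u_\alpha)_{\alpha\le\mu}\).* Then the elements \(H(x,u_\alpha)\), \(\alpha<\mu\), have a lower bound \(p\) with \(p\not\le H(x,u_\mu)\). Take \(W=[0,\mu]\), \(\pi\equiv x\), \(f(\alpha)=u_\alpha\) and \(C={\uparrow}p\). The inverse image under \(f\) of an upper-closed set is an initial segment whose least nonmember, if any, is not a limit ordinal. So \(f\) is u.s.c. Here \(Z=[0,\mu)\).

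In each case \(Z\) is not compact, since \(W\) is Hausdorff. We now use the classical reduction of compactness to well-ordered families, due to Alexandroff and Urysohn. Among the families of closed subsets of \(W\) whose traces on \(Z\) have the finite intersection property but no common point, choose one of least cardinality \(\kappa\). Write it as \(\{W_\alpha\mid\alpha<\kappa\}\); the cardinal \(\kappa\) is infinite. Let \(t(w)\) be the least \(\alpha\) with \(w\notin W_\alpha\), or \(\kappa\) if there is none. Then

\[
\{w\mid t(w)\ge\beta\}=\bigcap_{\alpha<\beta}W_\alpha ,
\]

so \(t:W\to[0,\kappa]\) is u.s.c. This set meets \(Z\) for every \(\beta<\kappa\), by the minimality of \(\kappa\), but not for \(\beta=\kappa\). Hence \(t(Z)\) is a cofinal subset of \([0,\kappa)\).

Form a process with stages \(H_1,H,H_3\), where \(S_4=\{b\}\), \(H_3(w,b)=f(w)\), and

\[
H_1(w,s)=\begin{cases}t(w),&s\in C,\\ 0,&s\notin C.\end{cases}
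\]

The stage \(H_3\) is admissible because \(f\) is u.s.c. The stage \(H_1\) satisfies (2) because \(t\) is u.s.c., and satisfies (1) because \(C\) is upper-closed. Let \(Y=\{(w,\pi(w),w)\mid w\in W\}\), which is compact. Then \(F=t(Z)\cup\{0\}\) has no maximal element, so (b) fails.

Finally, place in front of this process a stage with a single decision and with values in a one-point set. For the new process \(F\) is a single point and \(G\) is empty, so (c) fails. ∎

Two examples show that these failures occur already when all stages share one lattice and one associative operation.

First, distributivity over greatest lower bounds cannot simply be deleted from the axioms of [3]. Let \(S=[0,1]\), and let \(a\circ b\) be \(\min(a,b)\) if \(a+b>1\), and \(0\) otherwise. This operation, the nilpotent minimum [8], is associative and distributes over least upper bounds. Let both stage returns be the identity, and take

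\[
Y=\{(\tfrac13-\tfrac1k,\ \tfrac23+\tfrac2k)\mid k\ge6\}\cup\{(\tfrac13,\tfrac23)\}.
\]

Then \(F=\{\tfrac13-\tfrac1k\mid k\ge6\}\cup\{0\}\) has no maximal element. Adding an initial decision with return \(0\) gives \(\max F=\{0\}\) and \(\max G=\emptyset\).

Second, in the definition of semicontinuity it is not enough to test the sets \({\uparrow}p\), although Lemma 2 uses no others. Let \(S=\mathbb R^3\) under addition. Let \(X=\{1,2,\dots,\infty\}\) be a convergent sequence with its limit, and put

\[
g_1(k)=(k,-k,0),\qquad g_2(k)=(-k,k,1-\tfrac1k),\qquad g_1(\infty)=g_2(\infty)=0.
\]

Every set \(g_i^{-1}({\uparrow}p)\) is finite, hence closed. Yet if \(Y\) is the diagonal of \(X\times X\), then

\[
F=\{(0,0,1-\tfrac1k)\mid k\ge1\},\qquad \max F=\emptyset .
\]
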